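# A SHARP BOUND ON THE NUMBER OF NON-UNIQUE ASSIGNMENTS IN ASSIGNMENT TYPE PROBLEMS WITH SPARE CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benders and van Nunen proved that a basic solution of the relaxed generalized assignment problem splits no more jobs than there are full machines. We extend their theorem to arbitrary feasible solutions. Give machine $i$ the weight $\max(0,1-s_i/\alpha_i)$, where $s_i$ is its spare capacity and $\alpha_i$ bounds its job sizes, and let $\Phi$ be the total weight. Then the solution is a convex combination of basic feasible solutions that each split at most $\lceil\Phi\rceil$ jobs. On $m\ge2$ machines this is best possible for every choice of weights. In particular, for $0\le k\le m$, extra capacity $(1-k/m)\alpha_i$ suffices to leave at most $k$ split jobs, at no extra cost and in polynomial time. For location allocation problems with $L$ production lines we prove a corresponding existence result with an additional term $O(L)$.

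**Key words** mixed integer linear programming, generalized assignment, split jobs, rounding, location allocation problems.

## 1. INTRODUCTION

The linear programming relaxation of an assignment problem with capacities leaves few jobs split. Benders and van Nunen [1] bounded their number, in a basic solution, by the number of full machines. With $m$ machines this number can be $m$.

The split jobs can be removed if the capacities may be exceeded. Let $\alpha_i$ be the largest job size on machine $i$. Lenstra, Shmoys and Tardos [8] showed that extra capacity $\alpha_i$ suffices, and Shmoys and Tardos [11] that the cost need not increase. For the makespan problem, which has no costs, the corresponding results are $m-1$ split jobs without extra capacity (Potts [9]) and no split jobs with a fraction $1-1/m$ of the largest job as extra capacity (Shchepin and Vakhania [10]). These theorems do not say how many split jobs a smaller amount of extra capacity removes.

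We answer this question exactly, in the worst case. At most $k$ jobs need to be split when the extra capacities are

$$(1-k/m)\,\alpha_i \quad\text{if the cost may not increase } (0\le k\le m),$$

$$(1-(k+1)/m)\,\alpha_i \quad\text{if costs are ignored } (0\le k\le m-1).$$

Neither coefficient can be replaced by a smaller non-negative one. The results above are the end points of these two scales. Both scales follow from one theorem, which allows a different slack on every machine and contains the theorem of [1]. We also treat the location allocation model of [1], in which the production lines couple all warehouses.

We know of no earlier result of this kind for intermediate $k$ with machine-dependent job sizes. For uniform machines, Bismuth et al. [2] relate split jobs to slack in order to determine the complexity of exact optimization. Our proof uses a random walk of the type introduced in [4] and [7]. The new points are the weight that the walk conserves and the treatment of the cycles and the path on which it stops. For side constraints, see [3], where iterative relaxation is used, and [5], where topological partition theorems are applied to matchings.

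Section 2 deals with the generalized assignment problem and Section 3 with the location allocation problem. Section 4 contains consequences and limitations.

## 2. THE NUMBER OF NON-UNIQUE ASSIGNMENTS IN THE GENERALIZED ASSIGNMENT PROBLEM WITH SPARE CAPACITY

There are $n$ jobs and $m$ machines. On machine $i$, job $j$ has size $a_{ij}\ge0$ and cost $c_{ij}$. The relaxed problem is to minimize $c\cdot x$ subject to

$$\lambda_i(x):=\sum_j a_{ij}x_{ij}\le b_i\qquad(i=1,\dots,m),\tag{1}$$

$$\sum_i x_{ij}=1\quad(j=1,\dots,n),\qquad x\ge0.\tag{2}$$

A solution of (2) is an *assignment*, and $\lambda_i$ is the *load* of machine $i$. A machine is *full* if (1) holds for it with equality. Let $\sigma(x)$ be the number of positive entries of $x$, minus $n$. A job spread over $d$ machines contributes $d-1$, so $\sigma(x)$ is at least the number of split jobs.

Fix a feasible $x$ and numbers $\alpha_i>0$ such that $a_{ij}\le\alpha_i$ whenever $0<x_{ij}<1$. For feasible $y$ put

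$$\varphi_i(y)=\max\Big(0,\;1-\frac{b_i-\lambda_i(y)}{\alpha_i}\Big),\qquad \Phi=\sum_i\varphi_i(x).\tag{3}$$

**Theorem 1**

*For every feasible $x$ there are a random basic feasible solution $X$ and a random set $F$ of machines, all full under $X$, such that*

1. $\mathbb E X=x$;
2. $\sigma(X)\le|F|\le\lceil\Phi\rceil$ *in every outcome;*
3. $\Pr(i\in F)\le\varphi_i(x)$ *for every machine $i$.*

If $x$ is basic, then $X=x$, and the first inequality in part 2 gives Theorem 1 of [1]. If $\Phi=0$, then $X$ is integral, and we obtain the rounding theorem of [11] in its randomized form [7].

The proof needs a walk and two lemmas.

**The walk.** We maintain an assignment $y$ and a set $A$ of pairs $(i,j)$, called edges. Entries outside $A$ are never changed. Initially $y=x$ and $A=\{(i,j):0<x_{ij}<1\}$. Let $G$ be the bipartite graph with edge set $A$, without isolated vertices.

At the start a machine is *hard* if $\varphi_i(x)=1$, *soft* if $\varphi_i(x)=0$, and *open* otherwise. The labels hard and soft are permanent. The *weight* $w_i$ is $1$ for a hard machine, $0$ for a soft one, and $\varphi_i(y)$ for an open one. At the start and after each step, apply the following rules as long as possible.

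- (R1) An open machine of weight $1$ becomes hard. One of weight $0$ becomes soft.
- (R2) An edge is removed if $y$ vanishes on it, or if it is the only edge of its job.
- (R3) If a hard machine has exactly one edge, that edge is removed and the machine is called *spent*.

A hard or soft machine of degree at least $2$ is *held*. After the rules, every job in $G$ has degree at least $2$, and every hard machine in $G$ is held.

A *direction* is a non-zero vector $v$, supported on $A$, which satisfies

$$\sum_i v_{ij}=0\ \text{ for all jobs } j\text{ in }G,\qquad \lambda_i(v)=0\ \text{ for all held machines } i,$$

and $q$ further homogeneous linear equations, to be specified.

Given a direction, consider the largest interval of $\tau$ on which $y+\tau v\ge0$ and the weights of the open machines, continued as affine functions, stay in $[0,1]$. The interval is bounded, since $v$ has entries of both signs, and it contains $0$ in its interior. A *step* moves to one of its two ends, with probabilities such that $\mathbb E\tau=0$.

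**Lemma 1**

(a) *There are at most $mn+m$ steps. Each preserves feasibility and the expectations of $y$ and of every $w_i$. The load of a hard machine never changes, and a held soft machine has $\varphi_i(y)=0$.*

(b) *Let $Y$ be an assignment that agrees with $y$ outside $A$. Let $d_j(Y)$ be the number of edges at $j$ on which $Y$ is positive. Then*

$$\sigma(Y)\le\#\{\text{spent machines}\}+\sum_{j\in G}\big(d_j(Y)-1\big).$$

(c) *Suppose no direction exists. Let $h$ be the number of held machines, $e$ the sum of $(\text{degree}-2)$ over the jobs and held machines of $G$, and $f$ the number of edges at the other machines. Then*

$$\sum_{j\in G}\big(d_j(y)-1\big)\le h+q,\qquad e+f\le2q.$$

**Proof**

(a) Each step removes an edge or relabels an open machine. During a step $y$ and the $w_i$ are affine in $\tau$, so their expectations are preserved.

Open machines stay feasible by the choice of the interval. A hard machine is held or has no edges, so its load is constant. A soft machine keeps the load at which it became soft for as long as its degree is at least $2$. Afterwards at most one of its entries changes, so its load moves by at most $\alpha_i$ in total. Its slack covers this.

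(b) Consider the positive entries of job $j$ outside $A$. Apart from those removed by (R3) there is at most one: an initial entry $1$, or a last edge removed by (R2). Such an entry exists only if $j$ is not in $G$. Each spent machine accounts for one removal by (R3). Now sum over the jobs.

(c) Let $G$ contain $g$ jobs. The equations for $v$ have only the zero solution, so $|A|\le g+h+q$. Both claims follow, because $\sum_{j\in G}(d_j(y)-1)=|A|-g$ and $2|A|=2g+2h+e+f$. ∎

A *block* is a sequence $i_0,j_0,i_1,j_1,\dots,j_r,i_{r+1}$, with $r\ge0$, that forms a path in $G$, or a cycle if $i_0=i_{r+1}$. We require that the jobs $j_0,\dots,j_r$ have degree $2$, that $i_1,\dots,i_r$ are hard machines of degree $2$, and that $i_0$ and $i_{r+1}$ are not hard. The next lemma says that a block behaves like a single job shared by its two ends.

**Lemma 2**

*For every block there are $t\in(0,1)$ and a family of assignments, affine in $T\in[0,1]$ and equal to $y$ at $T=t$, with the following properties.*

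- *Only entries on the edges of the block vary, and the loads of $i_1,\dots,i_r$ are constant.*
- *The block adds $-\beta(T-t)$ to the load of $i_0$ and $\beta'(T-t)$ to the load of $i_{r+1}$, where $0\le\beta\le\alpha_{i_0}$ and $0\le\beta'\le\alpha_{i_{r+1}}$.*
- *At $T=0$, and also at $T=1$, some entry on an edge of the block vanishes.*

**Proof**

Choose $u\ge0$, $u\ne0$, with

$$a_{i_kj_{k-1}}u_{k-1}=a_{i_kj_k}u_k\qquad(k=1,\dots,r).$$

If all coefficients on the right are positive, put $u_0=1$ and solve forwards. Otherwise take the last $k$ with $a_{i_kj_k}=0$, put $u_0=\dots=u_{k-1}=0$ and $u_k=1$, and solve forwards.

For each $k$, move an amount $\tau u_k$ of job $j_k$ from $i_k$ to $i_{k+1}$. The entries stay non-negative on a compact interval of $\tau$ with $0$ in its interior, and at either end an entry vanishes. The length $D$ of the interval satisfies

$$u_kD\le y_{i_kj_k}+y_{i_{k+1}j_k}\le1.$$

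Rescale the interval to $[0,1]$. Then $\beta=a_{i_0j_0}u_0D$ and $\beta'=a_{i_{r+1}j_r}u_rD$ satisfy the stated bounds. ∎

Suppose a held soft machine $i$ of degree $2$ ends one block and begins another, possibly the same one. Let $\Delta$ and $\tilde\Delta$ be the values of $T-t$ for these blocks. Then

$$|\Delta-\tilde\Delta|\le1\quad\Longrightarrow\quad\text{the load of } i \text{ changes by at most }\alpha_i.\tag{4}$$

Indeed, $0$, $\Delta$ and $\tilde\Delta$ lie in an interval $I$ of length $1$, and the change is a difference of two points of $\alpha_iI$.

**Proof of Theorem 1**

*First stage.* Run the walk with the one further equation

$$\sum_{i\text{ open}}\lambda_i(v)/\alpha_i=0,$$

until no direction exists. Then $\sum_iw_i=\Phi$ throughout. Let $k$ be the number of hard machines at the end. By Lemma 1(c), $e+f\le2$, which leaves two cases.

*Case A: $G$ contains at most one open machine.* Continue the walk with $q=0$ until it stops. Then $e=f=0$, so $G$ is a disjoint union of cycles whose machines are all held. At most one more machine has become hard. If one has, it had positive weight at the end of the first stage, so $k<\Phi$. In either event there are at most $\lceil\Phi\rceil$ hard machines.

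*Case B: $G$ contains two open machines $i'$ and $i''$.* Then $f=2$ and $e=0$. So $G$ consists of such cycles and one path from $i'$ to $i''$, whose inner machines are held. Write $w'$ and $w''$ for the weights of its ends. Both are positive, and

$$k+w'+w''\le\Phi.\tag{5}$$

*Second stage.* Leave unchanged every cycle whose machines are all hard. Orient the other cycles, orient the path from $i'$ to $i''$, and divide them into blocks at the soft machines.

In Case B we first protect the ends of the path. If $T=1$ in the last block would overload $i''$, shorten the range of that block from above, to the point where $i''$ is full. If $T=0$ in the first block would overload $i'$, shorten its range from below in the same way. Rescale the ranges to $[0,1]$, and let $t,\beta,\beta'$ denote the rescaled values. Rescaling does not increase $\beta$ or $\beta'$.

If the last block was shortened from above, then

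$$\alpha_{i''}(1-w'')=\beta'(1-t)\le\alpha_{i''}(1-t),\quad\text{so}\quad t\le w''.\tag{6}$$

If the first block was shortened from below, then for that block

$$\alpha_{i'}(1-w')=\beta t\le\alpha_{i'}t,\quad\text{so}\quad t\ge1-w'.\tag{7}$$

Draw one number $U$ uniformly from $(0,1)$. In every block put $T=1$ if $U<t$, and $T=0$ otherwise. Call the resulting assignment $X$. Since $\mathbb ET=t$, Lemma 1(a) gives $\mathbb EX=x$. All the values $T-t$ lie in $[-U,1-U]$, so the soft machines are feasible by (4). The other machines are feasible by construction.

*The set $F$.* Let $F$ contain all hard machines. Add $i''$ if the last block was shortened from above and has $T=1$. Add $i'$ if the first block was shortened from below and has $T=0$. All machines in $F$ are full under $X$.

Consider the sum in Lemma 1(b). A cycle of hard machines contributes its number of machines. A block with $r$ hard machines has $r+1$ jobs. By Lemma 2 it contributes at most $r$, unless it sits at a shortened end of its range. In that event it contributes at most $r+1$, and it has put $i'$ or $i''$ into $F$. The spent machines are hard and lie outside $G$. Hence $\sigma(X)\le|F|$.

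By (6) and (7), $i''\in F$ requires $U<w''$, and $i'\in F$ requires $U\ge1-w'$. So, given the final state of the walk, every machine $i$ lies in $F$ with probability at most $w_i$. Since $\mathbb Ew_i=\varphi_i(x)$, part 3 follows.

In Case A we already know that $|F|\le\lceil\Phi\rceil$. In Case B, (5) gives $k+1\le\lceil\Phi\rceil$. Both ends lie in $F$ only if $1-w'\le U<w''$. Then $w'+w''>1$, and (5) gives $k+2\le\lceil\Phi\rceil$. This proves part 2.

*Basic solutions.* Write each outcome $X$ as a convex combination, with positive coefficients, of vertices of the polytope (1), (2). Choose a vertex with these probabilities. Entries that vanish in $X$ vanish in the vertex, and machines full under $X$ are full under it. All the claims are therefore preserved. ∎

**Corollary 1**

*For rational data, the following can be found from $x$ in deterministic polynomial time:*

(a) *a feasible $y$ with $c\cdot y\le c\cdot x$ and $\sigma(y)\le\lceil\Phi\rceil$;*

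(b) *if $\Phi>0$, a feasible $y$ with $\sigma(y)\le\lceil\Phi\rceil-1$, without a guarantee on its cost.*

**Proof**

Omit the passage to basic solutions. The directions solve linear systems whose coefficients come from the input, so they can be taken integral and of polynomial length. A step then adds only polynomially many bits to the common denominator of $y$. The second stage has at most $n+1$ different outcomes.

For (a), always choose a cheapest outcome.

For (b), choose in each step an outcome with smallest $\sum_i w_i$, and at the end one with smallest $|F|$. This gives $\sigma(y)\le\Phi$. To make the inequality strict, first raise $b_i$ by $\varepsilon>0$ for one machine with $\varphi_i(x)>0$. This lowers the total weight, so we obtain an assignment $y^\varepsilon$ with $\sigma(y^\varepsilon)<\Phi$.

For a prescribed support, the least non-negative increase of $b_i$ that permits a feasible solution within that support is the value of a linear program. If this value is positive, it is at least $2^{-\mathrm{poly}}$, uniformly over all supports. Take $\varepsilon$ below this bound. Then the support of $y^\varepsilon$ carries a solution that is feasible for the original capacities, and linear programming finds it. ∎

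**Corollary 2**

*Let $x$ be feasible and the data rational. For each integer $0\le k\le m$ one can find in polynomial time an assignment $y$ with*

$$\sigma(y)\le k,\qquad c\cdot y\le c\cdot x,\qquad\lambda_i(y)\le b_i+(1-k/m)\,\alpha_i\quad\text{for all } i.$$

*If $k<m$ and the cost condition is dropped, $1-k/m$ may be replaced by $1-(k+1)/m$.*

**Proof**

For the enlarged capacities, $\Phi\le k$ in the first case and $\Phi\le k+1$ in the second. Apply Corollary 1. ∎

**Proposition 1**

*Let $m\ge2$ and $\varphi_1,\dots,\varphi_m\in[0,1]$, with sum $\Phi$.*

(a) *There are an instance and a feasible $x$, with $\alpha_i=1$ and $\varphi_i(x)=\varphi_i$, such that every feasible $y$ with $c\cdot y\le c\cdot x$ splits at least $\lceil\Phi\rceil$ jobs.*

(b) *If all $\varphi_i>0$, there are an instance and a feasible $x$, with $\alpha_i=1$ and $\varphi_i(x)=\varphi_i$, such that every feasible $y$ splits at least $\lceil\Phi\rceil-1$ jobs.*

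**Proof**

(a) Let $K=\{i:\varphi_i>0\}$, which we may assume non-empty. Give every machine capacity $2-\varepsilon$, with $\varepsilon>0$ small. For each $i\in K$ take two jobs that have size $1$ and cost $0$ on machine $i$, and size $0$ and cost $1$ elsewhere. Let $x$ put a total amount $1+\varphi_i-\varepsilon$ of these two jobs on machine $i$. Then $\varphi_i(x)=\varphi_i$ for all $i$.

Every assignment $y$ costs $2|K|-\sum_i\lambda_i(y)$. So $c\cdot y\le c\cdot x$ implies

$$\sum_{i\in K}\big(\lambda_i(y)-1\big)\ge\Phi-m\varepsilon>\lceil\Phi\rceil-1.$$

For feasible $y$, each term on the left is below $1$. It is at most $0$ unless one of the two jobs of machine $i$ is split.

(b) Take $m+\lceil\Phi\rceil-1$ jobs, of size $1$ everywhere, and put $\gamma=(\lceil\Phi\rceil-1)/\Phi<1$. Distribute the jobs with loads $1+\gamma\varphi_i$, and let $b_i=2-(1-\gamma)\varphi_i$. The weights are then $\varphi_i$. Since every $b_i<2$, at most $m$ jobs can be unsplit. ∎

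Now take all $\varphi_i=1-\theta$, with $0\le\theta<1$, and regard the loads of $x$ as the original capacities. The extra capacity is then $\theta$. Hence neither coefficient in Corollary 2 can be replaced by a smaller $\theta\ge0$.

## 3. THE NUMBER OF NON-UNIQUE ASSIGNMENTS IN A LOCATION ALLOCATION PROBLEM WITH SPARE CAPACITY

In the brewery model of [1], the machines are warehouses and the jobs are buyers. Buyer $j$ has demand $\delta_{jp}\ge0$ for product $p$. There are $L$ production lines, and $z_{pli}\ge0$ is the amount of product $p$ sent from line $l$ to warehouse $i$. A unit of product $p$ takes time $\rho_{pl}$ on line $l$. The relaxation minimizes a linear cost in $(x,z)$ subject to (2) and

$$b_i^-\le\lambda_i(x)\le b_i\quad\text{for all } i,\tag{8}$$

$$\sum_l z_{pli}=\sum_j\delta_{jp}x_{ij}\quad\text{for all } p,i,\qquad\quad\sum_{p,i}\rho_{pl}z_{pli}\le1\quad\text{for all } l.\tag{9}$$

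We allow $b_i^-=-\infty$. Theorem 2 of [1] concerns basic solutions in which all products pass through all warehouses. It bounds the number of split buyers by the number of tight line and warehouse constraints.

Choose the $\alpha_i$ as before. If $b_i-b_i^-\ge2\alpha_i$, replace the weight in (3) by

$$\varphi_i(y)=\max\Big(0,\;1-\frac{\min\{b_i-\lambda_i(y),\ \lambda_i(y)-b_i^-\}}{\alpha_i}\Big).\tag{10}$$

For a narrower interval put $\varphi_i=1$. Again let $\Phi=\sum_i\varphi_i(x)$.

**Theorem 2**

(a) *Let $x$ satisfy (2) and (8), and let any $q$ linear functions be given. There is a $y$ satisfying (2) and (8), with support contained in that of $x$, at which these functions have the same values as at $x$, and for which*

$$\sigma(y)\le\Phi+19q.$$

(b) *For every feasible solution $(x,z)$ of the relaxed location allocation problem there is a basic feasible solution $(y,z')$, of no greater cost, with*

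$$\sigma(y)\le\Phi+19(L+1).$$

The random threshold of Section 2 preserves linear functions only on average. To preserve them exactly we use the theorem of Hobby and Rice [6]:

*For every integrable function $\psi$ from a bounded interval to $\mathbb R^q$ there is a step function $g$, with values $\pm1$ and at most $q$ jumps, such that $\int g\psi=0$.*

The next lemma follows from it by repeated halving. The idea of keeping the half with fewer cuts goes back to Stromquist and Woodall [12].

**Lemma 3**

*Let $\psi_1,\dots,\psi_R:[0,N]\to\mathbb R^q$ be integrable, and let $\mu_r\ge0$ have sum $1$. There is a step function $r(s)$, with values in $\{1,\dots,R\}$ and at most $2q$ jumps, such that*

$$\int\psi_{r(s)}(s)\,ds=\sum_r\mu_r\int\psi_r(s)\,ds.$$

**Proof**

Call the left side the *value* of the step function. The values of step functions with at most $2q$ jumps form a compact set, being a finite union of continuous images of simplices. So we may assume that all $\mu_r$ are multiples of some $2^{-\nu}$.

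Start with a list of $2^\nu$ constant functions whose average value is the target. We halve the list repeatedly, preserving the average value and keeping the *total* number of jumps at most $2q$.

Arrange the list in pairs $(r,r')$. Place copies of $[0,N]$ side by side, one for each pair, carrying the functions $\psi_{r(s)}(s)-\psi_{r'(s)}(s)$. Apply the Hobby–Rice theorem once, to the whole concatenation.

Form a new list by following, in each pair, $r$ where $g=1$ and $r'$ where $g=-1$. Form a second list by the opposite rule. Both lists have the original average value. Together they have at most $2q+2q$ jumps, since a jump of $g$ adds at most two. Keep one with at most $2q$ jumps. After $\nu$ rounds a single function remains. ∎

**Lemma 4**

*Let $\pi$ be a permutation of $\{1,\dots,N\}$, let $t\in[0,1]^N$, and let $M_1,\dots,M_N\in\mathbb R^q$. There is $T\in[0,1]^N$, with at most $13q$ non-integral entries, such that*

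$$\sum_k(T_k-t_k)M_k=0,\qquad\big|(T_k-t_k)-(T_{\pi k}-t_{\pi k})\big|\le1\quad\text{for all } k.$$

**Proof**

Number the indices so that each cycle of $\pi$ runs through consecutive integers in increasing order. Put $I_k=[k-1,k]$. A step function on $[0,N]$ *disturbs* $k$ if it is not almost everywhere constant on $I_k\cup I_{\pi k}$. It then has a jump in the interior of the convex hull of this union.

A given jump can serve in this way for at most two pairs $(k,k+1)$, which are then consecutive, and for one pair that closes a cycle. So each jump accounts for at most three disturbed indices, and the corresponding pairs $\{k,\pi k\}$ cover at most five indices.

*Rounding to halves.* For $u\in[0,1)$ put

$$Y_k(u)=\tfrac12\lfloor2t_k+u\rfloor\in\{0,\tfrac12,1\}.$$

Then $\int_0^1Y_k(u)\,du=t_k$ and

$$\tfrac{u-1}2<Y_k(u)-t_k\le\tfrac u2.\tag{11}$$

Only finitely many vectors $Y(u)$ occur. Apply Lemma 3 to the corresponding functions that equal $Y_k(u)M_k$ on $I_k$. It gives a step function $u(s)$ with at most $2q$ jumps such that the numbers $Z_k=\int_{I_k}Y_k(u(s))\,ds$ satisfy

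$$\sum_k(Z_k-t_k)M_k=0.$$

Let $S$ be the union of the pairs $\{k,\pi k\}$ with $k$ disturbed by $u(\cdot)$. Then $|S|\le10q$, and $Z_k\in\{0,\frac12,1\}$ outside $S$. By (11), $|Z_k-t_k|\le\frac12$ for all $k$. For undisturbed $k$, (11) also gives

$$\big|(Z_k-t_k)-(Z_{\pi k}-t_{\pi k})\big|\le\tfrac12.\tag{12}$$

*Rounding the halves.* Let $K=\{k\notin S:Z_k=\frac12\}$. For a sign function $g$ on $[0,N]$ write $g_k=\int_{I_k}g$. Put $\eta_k=(g_k+g_{\pi k})/4$ for $k\in K$, and $\eta_k=0$ otherwise.

The sum $\sum_k\eta_kM_k$ has the form $\int g\psi$, with $\psi$ independent of $g$. By the Hobby–Rice theorem it vanishes for some $g$ with at most $q$ jumps. Put $T=Z+\eta$. Then $T\in[0,1]^N$, and the required equation holds.

If $k$ is disturbed by $u(\cdot)$, then $\eta_k=\eta_{\pi k}=0$, and both deviations from $t$ are at most $\frac12$ in absolute value. For the other $k$, by (12) it suffices to show $|\eta_k-\eta_{\pi k}|\le\frac12$. If both indices lie in $K$, this difference equals $|g_k-g_{\pi\pi k}|/4\le\frac12$. Otherwise one term is zero and the other is at most $\frac12$ in absolute value.

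Finally, $T_k$ is integral unless $k\in S$ or $g$ disturbs $k$. This leaves at most $10q+3q$ exceptions. ∎

**Proof of Theorem 2**

(a) Run the walk with the weights of this section. A warehouse with a narrow interval is hard from the start. For an open warehouse, exactly one of its two bounds is at distance less than $\alpha_i$ from the load, and it stays the same bound until the warehouse is relabelled. So the weight is affine during each step. When a warehouse becomes soft, both bounds are at distance at least $\alpha_i$. Lemmas 1 and 2 and implication (4) therefore hold with the same proofs.

As the $q$ further equations, require that the given functions do not change. In each step choose an outcome that does not increase $\sum_iw_i$. When the walk stops there are at most $\Phi$ hard machines, and $e+f\le2q$.

Call a vertex of $G$ *plain* if it has degree $2$ and is a job or a held machine. The plain vertices induce disjoint paths and cycles. Each of these paths is joined to non-plain vertices by two edges. Since $d\le3(d-2)$ for $d\ge3$, the degrees of the non-plain vertices sum to at most $3e+f$. So there are at most $(3e+f)/2$ paths.

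Orient each of these paths and cycles, and take the blocks between successive soft machines on it. Let there be $N$ blocks in all. A cycle has as many blocks as soft machines, and a path has at most one block fewer. At most $e$ held soft machines are not plain. Hence

$$\#\{\text{held soft machines}\}\le N+\tfrac12(3e+f)+e\le N+5q.\tag{13}$$

Let $\pi$ send each block to the next one on its path or cycle, and the last one to the first. Let $t_k$ be the parameter of block $k$ from Lemma 2, and let $M_k$ be the derivative of the $q$ given functions with respect to that parameter. Set the blocks to the values $T_k$ from Lemma 4, and call the result $Y$.

The $q$ functions keep their values. Only the loads of plain soft machines change. If such a machine has both edges in blocks, its load changes by at most $\alpha_i$ by (4). If it has one edge in a block, the same follows from Lemma 2. So $Y$ satisfies (8).

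At least $N-13q$ blocks lose a positive entry, and different blocks have different edges. Lemma 1(b), (c) and (13) give

$$\sigma(Y)\le\#\{\text{spent}\}+h+q-(N-13q)\le\#\{\text{hard}\}+19q\le\Phi+19q.$$

(b) Put $D_{pi}(y)=\sum_j\delta_{jp}y_{ij}$. Define

$$z_{pli}(y)=z_{pli}\,\frac{D_{pi}(y)}{D_{pi}(x)}\quad\text{if } D_{pi}(x)>0,\qquad z_{pli}(y)=0\quad\text{otherwise}.$$

This is linear in $y$, and $z(x)=z$. If the support of $y$ lies in that of $x$, then $D_{pi}(x)=0$ implies $D_{pi}(y)=0$. So $(y,z(y))$ satisfies the balance equations in (9).

The $L$ line loads and the total cost of $(y,z(y))$ are $L+1$ linear functions of $y$. Apply (a) to them. The feasible region is bounded, so the resulting solution is a convex combination of vertices with positive coefficients. A cheapest of these vertices has no greater cost and no larger support. ∎

The coefficient $1$ of $\Phi$ cannot be lowered, because the model contains the instances of Proposition 1.

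A term linear in $L$ is also necessary. Take two warehouses with ample capacity and no lower bounds, so that $\Phi=0$. Take $\lfloor L/2\rfloor$ buyers, each demanding one unit of a separate product. Give each product two lines of its own, each able to make half a unit. The first ships it free of charge to warehouse 1 and the second to warehouse 2. All other shipments have positive cost, and assignments cost nothing. A solution of cost zero exists, and it must split every buyer.

## 4. EXTENSIONS AND COMMENTS

For makespan minimization on unrelated machines, the relaxation of [8] yields an assignment whose loads, and the sizes of the jobs it uses, are at most the optimal makespan $C^*$ without splitting. For $0\le k<m$, Corollary 2 then gives in polynomial time an assignment with at most $k$ split jobs and all loads at most $(2-(k+1)/m)\,C^*$. Corollary 1(b) also extends the case $k=0$ to unequal allowances. An integral assignment exists with extra capacities $\theta_i\alpha_i$ whenever $\theta_i\in[0,1]$ and $\sum_i\theta_i\ge m-1$.

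Theorem 2 is an existence result, and we do not claim a polynomial algorithm for it. There is a polynomial variant that asks for twice the slack. Define $\Phi_2$ as in Section 3, with $2\alpha_i$ in place of $\alpha_i$. A soft machine then needs to be held only while its degree is at least $3$, because two entries change its load by at most $2\alpha_i$. When the walk stops, at most $e\le2q$ soft machines are held. Lemma 1 gives directly

$$\sigma(y)\le\Phi_2+3q.$$

For the location allocation problem this yields, in polynomial time, a feasible solution of the same cost with at most $\Phi_2+3(L+1)$ split buyers.

The bounds of Section 2 are exact, whereas the constant $19$ has not been optimized. Theorem 2 improves on the count in [1] only when the warehouses with spare capacity greatly outnumber the production lines. It remains to determine the best constant, and the best weight for a warehouse whose two bounds are less than $2\alpha_i$ apart.
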